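# EXPLORING FOR A SMALL CONVEX RARE-EVENT SET IN HIGH DIMENSION: THE LIMITS OF SPACE-FILLING DESIGNS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Learning-based importance sampling begins by searching a box for the rare-event set. If the set fills a fraction $\alpha$ of the box, then $n=\rho/\alpha$ uniform samples all miss it with probability about $e^{-\rho}$. We study how far any other design, randomized or sequential, can reduce this probability when the set is convex. In large dimension $m$, and for $\exp(-2^{m/2})\le\alpha\le(c/m)^m$, there is a threshold near $\rho=2^m$. If $\rho\le c2^m$, every design misses some such set with probability at least $0.9e^{-4\rho}$. If $\rho\ge Cm^32^m$, some design misses none. Here $c$ and $C$ are absolute constants. The constant 4 improves to the optimal $1+o(1)$ when $m\to\infty$, $m\alpha^{1/m}\to0$ and $\rho$ is subexponential in $m$. For boxes of side at least 1, the same lower bounds hold for the probability that a procedure with a fixed budget misestimates the Gaussian measure of the set by more than a factor of two.

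## 1 INTRODUCTION

Importance sampling (IS) estimates a small probability by moving the input distribution toward the event of interest. For Gaussian inputs and a convex event, the classical choice shifts the mean to the dominating point, the point of the event nearest the origin (Sadowsky and Bucklew 1990). When the system is a black box, this point has to be learned, and learning cannot begin until some evaluation falls in the event.

Huang, Lam, and Zhao (2018) propose a two-stage scheme for this situation. The first stage evaluates a space-filling design in a box known to contain the rare-event set. The second shifts the mean to the hit nearest the origin, or calls a costly back-up procedure if there is no hit. Their algorithm permits any space-filling design, while their analysis treats independent uniform points. With $n=\rho/\alpha$ such points, where $\alpha$ is the volume fraction of the set, $\rho$ is the expected number of hits and the back-up is called with probability about $e^{-\rho}$. Reducing this probability to $\delta$ therefore takes about $\alpha^{-1}\log(1/\delta)$ evaluations.

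In this paper, we ask whether a better design can remove the factor $\log(1/\delta)$. There is reason to expect so. On a line, about $1/\alpha$ equally spaced points never miss. In dimension $m$, there are designs of $O(m^2\log m/\alpha)$ points that never miss an axis-parallel box (Bukh and Chao 2022).

For general convex sets the answer is different. Let $N$ be the fewest evaluations that guarantee a miss probability of at most $\delta\le1/2$. We prove that, for large $m$ and $\exp(-2^{m/2})\le\alpha\le(c/m)^m$,
$$\min\{\tfrac15\log(1/\delta),\ c2^m\}\ \le\ \alpha N\ \le\ \min\{\log(1/\delta)+\alpha,\ Cm^32^m\}. \tag{1}$$
In this range, no design saves more than a constant factor until $\delta$ is doubly exponentially small in the dimension. A budget larger than that by a polynomial factor then buys certainty. If $m\to\infty$, $m\alpha^{1/m}\to0$ and $\log(1/\delta)$ grows subexponentially in $m$, uniform sampling is optimal even in its leading constant. The lower bounds extend from the two-stage scheme to all sequential estimation procedures with a fixed budget, provided the box has side at least 1.

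Later work on learning-based IS uses monotonicity or an explicit predictor to obtain guarantees (Arief et al. 2021; Bai et al. 2022). Cornelissen, Apers, and Gribling (2025) study the cost of high precision for convex volumes in fixed dimension. Our concern is the earlier step of finding the set. For that step, Chen and Merkel (2008) bound the gain over random testing by counting arguments. Counting gives a miss probability of at least about $1-\rho$, which says nothing once $\rho\ge1$. Noonan and Zhigljavsky (2022) find little benefit from low-discrepancy points in high dimension. We know of no published bound of the form $e^{-O(\rho)}$ that covers all randomized designs as $\rho$ grows.

The case $\delta=0$ is the Danzer–Rogers problem (Bambah and Woods 1971; Solomon and Weiss 2016); see Peres and Yang (2026) on convex holes among random points. The standard construction, through John's ellipsoid and $\varepsilon$-nets, uses $m^{O(m)}\alpha^{-1}\log(1/\alpha)$ points. In its range of $\alpha$, (1) identifies the dependence on dimension as $2^m$ up to a factor $O(m^3)$. We do not settle Danzer's question, which fixes $m$ and lets $\alpha\to0$.

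Our hard instances are intersections of random half-spaces. This idea comes from Nazarov (2003) and Eldan (2011), and Li and Liu (2026) use a related construction for lattice coverings. We add a second family of cuts, which reaches the scale $2^m$, and a coupling that controls the volume of the set on the very unlikely event of a miss.

Section 2 collects background. Section 3 proves the bounds on exploration and compares them with uniform sampling. Section 4 draws the consequences for estimating probabilities.

## 2 BASIC BACKGROUND

Let $\mathcal R\subset[0,B]^m$ be compact and convex, with $m\ge2$. The target is $p=\int_{\mathcal R}\phi(x)\,dx$, where $\phi$ is the standard Gaussian density. One evaluation reveals whether a chosen point lies in $\mathcal R$. We write $|\cdot|$ for volume and assume $|\mathcal R|\ge\alpha B^m$, with $0<\alpha<1$.

Let $a^*$ minimize $\|x\|$ over $\mathcal R$, and put $\eta=\|a^*\|$. Convexity gives
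$$\|x-a^*\|^2\le\|x\|^2-\eta^2,\qquad x\in\mathcal R. \tag{2}$$
Theorem 1 of Huang, Lam, and Zhao (2018) states that IS with mean $\hat a$ has second moment at most $e^{-\eta^2+\|\hat a-a^*\|^2}$. In their scheme $\hat a$ is the first-stage hit nearest the origin. If the back-up has second moment $M$, a second-stage output $Z$ thus satisfies
$$E[Z^2]\le e^{-\eta^2}E\big[e^{\|\hat a-a^*\|^2};\ \text{some hit}\big]+M\,P(\text{no hit}). \tag{3}$$

We use the following classical facts.

**(F1)** Let $h(t)$ be the fraction of the unit sphere in $\mathbb R^m$ on which the first coordinate exceeds $t$. As $m\to\infty$, uniformly for $t$ in compact subsets of $(0,1)$ (Shannon 1959),
$$h(t)=(1+o(1))\frac{(1-t^2)^{(m-1)/2}}{t\sqrt{2\pi m}}.$$

**(F2)** The unit sphere can be covered by $O(m\log m)/h(2^{-1/2})$ caps of angular radius $\pi/4$ (Rogers 1963; Böröczky and Wintsche 2003).

**(F3)** Among convex bodies of a given volume, the ball minimizes the largest volume of an inscribed polytope with at most $J$ vertices, for each $J\ge m+1$ (Macbeath 1951).

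**(F4)** Every convex body contains an ellipsoid whose dilation by $m$ about its center contains the body (John 1948).

**(F5)** A convex body $K\subset[0,1]^m$ contains a ball of radius $|K|/(2m)$. Indeed, its volume is at most its inradius times its surface area, and its surface area is at most that of the cube.

## 3 EXPLORATION FOR UNKNOWN RARE-EVENT SETS

Rescale the box to $Q=[0,1]^m$, and let $\mathcal K_\alpha$ be the class of compact convex subsets of $Q$ of volume at least $\alpha$. A *design* is a collection $\mathcal X=\{X_1,\dots,X_n\}$ of random points with an arbitrary joint law, which may depend on $\alpha$. This covers sequential rules as well, since every answer before the first hit is negative. Define
$$q(n,\alpha)=\inf_{\mathcal X}\ \sup_{K\in\mathcal K_\alpha}P(\mathcal X\cap K=\emptyset),\qquad N(\alpha,\delta)=\min\{n:q(n,\alpha)\le\delta\}.$$
Throughout, $\rho=n\alpha$. Uniform sampling gives $q(n,\alpha)\le e^{-\rho}$.

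### 3.1 Miss Probability of an Arbitrary Design

With $\zeta$ the Riemann zeta function, set
$$\kappa(b)=\zeta\!\left(\frac{b^2}{b^2-1}\right),\qquad 1<b\le2 .$$
This function increases from its limit 1 at $b=1$ to $\kappa(2)=\zeta(4/3)<3.61$.

**Theorem 1** (Lower bound for every design) Fix $b\in(1,2]$ and $\varepsilon\in(0,1)$. There are $c>0$ and $m_0$, depending only on $b$ and $\varepsilon$, such that if
$$m\ge m_0,\qquad \alpha\le(c/m)^m,\qquad \rho\le cb^m, \tag{4}$$
then
$$q(n,\alpha)\ge(1-\varepsilon)e^{-(1+\varepsilon)\kappa(b)\rho}.$$

We first explain where $2^m$ comes from. Let $H(z)=\{y:y\cdot z>\|z\|^2\}$, the open half-space lying beyond $z$. Then
$$y\in H(z)\iff\|z-y/2\|<\|y\|/2. \tag{5}$$
Take a ball about the origin and remove each design point $x$ by cutting away the closure of $H(x)$. By (5), a location $y$ is lost only if a design point lies in a region whose volume is at most $2^{-m}$ times that of the ball. So a randomly placed ball that holds far fewer than $2^m$ design points on average keeps most of its volume. What remains is its intersection with the doubled Voronoi cell of its center.

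This elementary argument needs to see the design. Against a randomized design the cuts must be drawn in advance, and we can afford only a constant factor in probability per design point. The next lemma lets us add cuts after seeing the design, at an explicit price. Call a family of finite configurations *decreasing* if it is closed under deleting points.

**Lemma 1** (Adding points to a Poisson process) Let $\Pi$ be a Poisson process with finite intensity measure $\mu$, and let $A_1,\dots,A_k$ be measurable sets with $\mu(A_i)>0$. Let $\Pi_i$ be a Poisson process with intensity $\mu|_{A_i}$ conditioned to be nonempty, with $\Pi,\Pi_1,\dots,\Pi_k$ independent. For every measurable decreasing family $\mathcal D$,
$$P(\Pi\in\mathcal D,\ \Pi\text{ meets every }A_i)\ \ge\ P(\Pi\cup\Pi_1\cup\dots\cup\Pi_k\in\mathcal D)\prod_{i=1}^k\big(1-e^{-\mu(A_i)}\big).$$

*Proof.* Let $\pi$ be the law of $\Pi$. Let $T_i$ be the Markov kernel that leaves a configuration unchanged if it meets $A_i$, and otherwise adds $\Pi_i$. The restrictions of $\Pi$ to $A_i$ and to its complement are independent. Hence $\pi T_i$ is $\pi$ conditioned on meeting $A_i$, and $\pi T_i\le\pi/(1-e^{-\mu(A_i)})$ as measures. Markov kernels preserve inequalities between measures, so
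$$\pi T_1\cdots T_k\le\pi\Big/\prod_i\big(1-e^{-\mu(A_i)}\big).$$
The configuration obtained by applying $T_1,\dots,T_k$ to $\Pi$ meets every $A_i$ and is contained in $\Pi\cup\Pi_1\cup\dots\cup\Pi_k$. It therefore belongs to $\mathcal D$ whenever this union does. Evaluate the displayed inequality on the configurations that belong to $\mathcal D$ and meet every $A_i$. $\square$

When $\mathcal D$ contains all configurations, Lemma 1 is a case of the inequality of Harris (1960). The repair step is in the spirit of the resampling of Moser and Tardos (2010).

We now build the hard instance. Put
$$\gamma=b^2-1,\qquad s=\sqrt{1-b^{-2}},\qquad G=\int_0^\infty e^{-w^\gamma}dw,\qquad v=\frac{G}{1+\varepsilon/4}.$$
Choose $W\ge1$ so large that
$$\Delta:=\frac13\left(\int_0^We^{-w^\gamma}dw-v\right)>0.$$
These constants depend only on $b$ and $\varepsilon$. Let $\omega$ be the volume of the unit ball, and let $\nu$ be Lebesgue measure divided by $\omega$. The map $x\mapsto w=\|x\|^m$ sends $\nu$ to Lebesgue measure on $[0,\infty)$. Define
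$$D=\{x:\|x\|^m\le W\},\qquad D_0=\{x:\|x\|^m<m^{-2}\},\qquad S=\{z:\|z\|=s\}.$$
Let $\mu$ be the sum of two measures: the uniform measure on $S$ with total mass $1/h(s)$, and the restriction of $\nu$ to $D_0$. Cuts from the first will remove most design points at constant cost each. Cuts from the second will remove the few near the center.

---

**Algorithm 1:** A random convex set that is hard to find.

**Input:** $m,\alpha,b,\varepsilon$.

**Output:** A point $U$ and a compact convex set $K\subset Q$.

1. Draw a Poisson process $\Pi$ with intensity $\mu$ and, independently, $U$ uniform on $Q$.
2. Form $L(\Pi)=D\setminus\bigcup_{z\in\Pi}H(z)$.
3. Define $\theta>0$ by $\omega\theta^m=\alpha/v$, and return $U$ and $K=(U+\theta L(\Pi))\cap Q$.

---

The set $E$ in the next lemma is needed only in Section 4.

**Lemma 2** (Properties of the random set) There are $c\in(0,1)$ and $m_0$, depending only on $b$ and $\varepsilon$, such that the following hold under (4).

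(i) $|K|\le W\alpha/v$, and $\|x-U\|_1\le c$ for all $x\in K$.

(ii) For every fixed collection $\mathcal X$ of $n$ points in $\mathbb R^m$ and every Borel set $E\subset Q$ with $|E|\le c$,
$$P\big(|K|\ge\alpha,\ \mathcal X\cap K=\emptyset,\ U\notin E\big)\ge(1-\varepsilon)e^{-(1+\varepsilon)\kappa(b)\rho}.$$

*Proof.* Limits are taken as $m\to\infty$. All $O(\cdot)$ and $o(\cdot)$ terms depend only on $b$ and $\varepsilon$, and in particular not on $c,\alpha,n,\mathcal X$ or $E$.

The unit ball contains a cube of side $2/\sqrt m$, so $\theta\le(\sqrt m/2)(\alpha/v)^{1/m}$. For $y\in D$ and large $m$, it follows that
$$\|\theta y\|_1\le\sqrt m\,\theta W^{1/m}\le m\alpha^{1/m}\le c. \tag{6}$$
Together with $\nu(D)=W$, this proves (i). We prove (ii) in five steps.

*Step 1: the cuts assigned to a point.* For $x\in D\setminus D_0$, let $A_x=\{z\in S:x\in H(z)\}$. Here $w=\|x\|^m$ lies in $[m^{-2},W]$, so
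$$1-\|x\|^{-2}=\frac{2\log w}{m}+O\!\left(\frac{\log^2m}{m^2}\right).$$
Since $s^2/(1-s^2)=\gamma$, (F1) gives, uniformly in such $x$,
$$\mu(A_x)=\frac{h(s/\|x\|)}{h(s)}=(1+o(1))\big[1+\gamma(1-\|x\|^{-2})\big]^{(m-1)/2}=(1+o(1))w^\gamma. \tag{7}$$

For $x\in D_0\setminus\{0\}$, let $A_x$ be the open ball with center $(1-\frac1{2m})x$ and radius $\|x\|/(2m)$, with $S$ removed. It lies in the open ball with diameter $[0,x]$. Hence $A_x\subset D_0$, and (5) shows that $x\in H(z)$ for all $z\in A_x$. Moreover,
$$\mu(A_x)=(2m)^{-m}w,\qquad \|z\|\ge(1-1/m)\|x\|\quad\text{for }z\in A_x. \tag{8}$$
In both cases, $x\notin L(\Pi)$ whenever $\Pi$ meets $A_x$.

*Step 2: their cost in probability.* Put $g(x)=-\log(1-e^{-\mu(A_x)})$. Expanding the logarithm gives
$$\int_0^\infty-\log(1-e^{-w^\gamma})\,dw=\sum_{j\ge1}\frac1j\int_0^\infty e^{-jw^\gamma}dw=\zeta(1+1/\gamma)\,G=\kappa(b)G.$$
By (7) and a rescaling of $w$, the integral of $g$ over $D\setminus D_0$ is at most $(1+o(1))\kappa(b)G$. On $D_0$, we use (8) and the bound $1-e^{-u}\ge u/2$ for $0\le u\le1$ to get
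$$\int_{D_0}g\,d\nu\le\int_0^{m^{-2}}\big(m\log(2m)+\log(2/w)\big)\,dw=o(1).$$
Therefore
$$\int_Dg\,d\nu\le(1+o(1))\kappa(b)G. \tag{9}$$

*Step 3: their cost in volume.* A Poisson variable with mean $u$, conditioned to be positive, has mean $u/(1-e^{-u})\le1+u$. So the cuts of a Poisson process on $A_x$, conditioned to be nonempty, remove from $D$ an expected $\nu$-measure of at most
$$\ell(x)=(1+\mu(A_x))\sup_{z\in A_x}\nu(D\cap H(z)).$$
For $z\in S$, the cap $D\cap H(z)$ lies in the ball about $z$ of radius $(W^{2/m}-s^2)^{1/2}$. Hence
$$\nu(D\cap H(z))\le b^{-m}\big[1+b^2(W^{2/m}-1)\big]^{m/2}=O(b^{-m}). \tag{10}$$
With (7), this gives $\int_{D\setminus D_0}\ell\,d\nu=O(b^{-m})$.

For $z\ne0$, the quantity $\nu(D\cap H(z))$ is a nonincreasing function of $\|z\|$. Thus (8) gives $\ell(x)\le2\nu\big(D\cap H((1-1/m)x)\big)$ on $D_0\setminus\{0\}$. A change of variables, Fubini's theorem and (5) yield
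$$\int_{D_0}\ell\,d\nu\le2(1-1/m)^{-m}\int_D\nu\{z:y\in H(z)\}\,\nu(dy)\le8\int_D2^{-m}\|y\|^m\nu(dy)=4W^22^{-m}.$$
Since $b\le2$, we conclude that
$$\int_D\ell\,d\nu=O(b^{-m}). \tag{11}$$

*Step 4: the volume before any cuts are added.* Let $L_1=\{x\in D\setminus D_0:\Pi\cap A_x=\emptyset\}$. By (7), $E\nu(L_1)\to v+3\Delta$. The events $x\in L_1$ and $y\in L_1$ have covariance
$$e^{-\mu(A_x\cup A_y)}-e^{-\mu(A_x)-\mu(A_y)}\le\mu(A_x\cap A_y).$$
Integrating in $x$ and $y$ and using (7) and (10), we obtain
$$\operatorname{Var}\nu(L_1)\le\int_{D\setminus D_0}\int_{A_x}\nu(D\cap H(z))\,\mu(dz)\,\nu(dx)=O(b^{-m}).$$
With probability $e^{-1/m^2}$ all points of $\Pi$ lie on $S$, and then $L_1\subset L(\Pi)$. Chebyshev's inequality now gives
$$P\big(\nu(L(\Pi))<v+2\Delta\big)=o(1). \tag{12}$$

*Step 5: averaging over the location.* Put $x_i=(X_i-U)/\theta$ and $I=\{i:x_i\in D\}$. Almost surely no $x_i$ is zero. The density of $U$ is at most 1, so for every measurable $f\ge0$,
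$$E\sum_{i\in I}f(x_i)\le n\omega\theta^m\int_Df\,d\nu=\frac\rho v\int_Df\,d\nu. \tag{13}$$
Let $Q_U=(Q-U)/\theta$. The condition $|K|\ge\alpha$ is equivalent to $\nu(L(\Pi)\cap Q_U)\ge v$, which for fixed $U$ defines a decreasing family. Conditionally on $U$, apply Lemma 1 to this family and the sets $A_{x_i}$, $i\in I$. Write
$$\Pi^+=\Pi\cup\bigcup_{i\in I}\Pi_i,\qquad T=\sum_{i\in I}g(x_i),\qquad \mathcal G=\{\nu(L(\Pi^+)\cap Q_U)\ge v,\ U\notin E\}.$$
The probability in (ii) is then at least
$$E[e^{-T};\mathcal G]\ge P(\mathcal G)\exp\big(-E[T]/P(\mathcal G)\big), \tag{14}$$
where we used Jensen's inequality and $T\ge0$.

It remains to bound $P(\mathcal G)$. For $y\in D$, (6) gives $P(U+\theta y\notin Q)\le c$, so $E\nu(D\setminus Q_U)\le Wc$. By (11) and (13),
$$E\nu\big(L(\Pi)\setminus L(\Pi^+)\big)=O(\rho b^{-m})=O(c).$$
By Markov's inequality, each of these two losses exceeds $\Delta$ with probability $O(c)$. Combining this with (12) and $|E|\le c$ gives $P(\mathcal G)\ge1-O(c)-o(1)$.

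Choose $c$ small and $m_0$ large so that $P(\mathcal G)\ge1-\varepsilon/4$. By (9) and (13), we may also assume $E[T]\le(1+\varepsilon/2)\kappa(b)\rho$. Since $(1+\varepsilon/2)/(1-\varepsilon/4)\le1+\varepsilon$, (14) proves (ii). $\square$

*Proof of Theorem 1.* Draw $K$ independently of the design. Apply Lemma 2 with $E=\emptyset$ to each realization of the design, and average. By Fubini's theorem, some realization of $K$ with $|K|\ge\alpha$ is missed with at least the stated probability. $\square$

Theorem 1 also gives information for larger $\alpha$. Restricting to sets $K\times[0,1]^{m-k}$ shows that its conclusion holds whenever (4) holds with some $k\le m$ in place of $m$.

### 3.2 A Design That Never Misses

We next show that the base 2 in Theorem 1 cannot be increased.

**Theorem 2** (Certain discovery) There is an absolute constant $C$ such that, for all $m\ge2$ and $\alpha\in(0,1)$, some set of at most
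$$C\alpha^{-1}\big(m^32^m+m^22^{m/2}\log(1/\alpha)\big)$$
points meets every member of $\mathcal K_\alpha$.

The proof replaces each convex set by an inscribed polytope. One factor $2^{m/2}$ pays for the lost volume, and another for the number of vertices.

*Proof.* All implied constants are absolute, and $\mathrm{Ball}(r)$ denotes the closed ball of radius $r$ about the origin.

*Step 1: an inscribed polytope.* By (F1) and (F2), the unit sphere is covered by $J=O(m^{3/2}2^{m/2}\log m)$ caps of angular radius $\pi/4$. The convex hull of their centers has support function at least $2^{-1/2}$ in every unit direction, so it contains $\mathrm{Ball}(2^{-1/2})$. By (F3), each $K\in\mathcal K_\alpha$ therefore contains a polytope $P$ with at most $J$ vertices and $|P|\ge2^{-m/2}\alpha$.

*Step 2: finitely many coordinate systems.* By (F4), there are $z\in Q$ and a symmetric positive definite matrix $A$ with
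$$z+A\,\mathrm{Ball}(1)\subset P\subset z+A\,\mathrm{Ball}(m).$$
By (F5), the eigenvalues of $A$ are at least $\lambda=2^{-m/2}\alpha/(2m^2)$. They are at most $\sqrt m$ because $P\subset Q$.

Round the entries of $z$ and $A$ to the nearest multiples of $\lambda/(4m)$, obtaining $\bar z$ and $\bar A$. Both errors have norm at most $\lambda/8$, so $\bar A$ is invertible and
$$\|A^{-1}(\bar z+\bar Au-z)-u\|\le(1+\|u\|)/8\qquad\text{for all }u.$$
It follows that $P_1=\bar A^{-1}(P-\bar z)$ satisfies
$$\mathrm{Ball}(1/2)\subset P_1\subset\mathrm{Ball}(2m).$$
The logarithm of the number of possible pairs $(\bar z,\bar A)$ is $O(m^3+m^2\log(1/\alpha))$.

*Step 3: finitely many polytopes.* Let $t=1/(4m)$. Round each vertex of $(1-t)P_1$ to the grid $(t/\sqrt m)\mathbb Z^m$, and let $P_2$ be the convex hull of the rounded points. Every rounding error, and its negative, lies in $\mathrm{Ball}(t/2)\subset tP_1$. Hence
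$$P_2\subset P_1,\qquad (1-t)P_1\subset P_2+tP_1.$$
Subtracting support functions in the second inclusion gives $(1-2t)P_1\subset P_2$. Thus $|P_2|\ge(1-2t)^m|P_1|\ge|P_1|/2$. The vertices of $P_2$ are among the $e^{O(m\log m)}$ grid points of $\mathrm{Ball}(2m)$.

Let $\mathcal F$ be the family of all sets $\bar z+\bar AP_2$ obtained in this way. Its members lie in $Q$ and have volume at least $2^{-1-m/2}\alpha$. Each $K\in\mathcal K_\alpha$ contains one of them, and
$$\log\#\mathcal F=O\big(m^3+m^2\log(1/\alpha)+Jm\log m\big).$$

*Step 4: sampling.* Draw $n=\lceil2^{1+m/2}\alpha^{-1}\log(2\#\mathcal F)\rceil$ independent uniform points. By the union bound, they meet every member of $\mathcal F$ with probability at least $1/2$. Since $m^{5/2}\log^2m=O(m^3)$, this $n$ has the required size. $\square$

Theorem 2 bounds the number of evaluations only. A candidate design can be checked against $\mathcal F$ without calling the black box, but we do not give an efficient way to do so.

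### 3.3 Comparison with Uniform Sampling

**Corollary 1** (Cost of exploration)

(i) There are absolute constants $c,C,m_0$ such that (1) holds for $N=N(\alpha,\delta)$ whenever $m\ge m_0$, $\exp(-2^{m/2})\le\alpha\le(c/m)^m$ and $0\le\delta\le1/2$. The lower limit on $\alpha$ is needed only for the bound $Cm^32^m$.

(ii) Suppose that $m\to\infty$, $m\alpha^{1/m}\to0$, $\delta\to0$ and $\log(1/\delta)=o(b^m)$ for a fixed $b\in(1,2]$. Then
$$\frac{1-o(1)}{\kappa(b)}\le\frac{\alpha N(\alpha,\delta)}{\log(1/\delta)}\le1+o(1).$$
If $\log(1/\delta)=e^{o(m)}$, the ratio tends to 1.

*Proof.* Uniform sampling gives $N\le\lceil\alpha^{-1}\log(1/\delta)\rceil$, and Theorem 2 gives the other upper bound.

Theorem 1 with $b=2$ and $\varepsilon=0.1$ gives $q(n,\alpha)\ge0.9e^{-4\rho}$ for $\rho\le c2^m$. So $q(n,\alpha)\le\delta\le1/2$ requires either $\rho>c2^m$ or $\rho\ge\frac14\log(0.9/\delta)\ge\frac15\log(1/\delta)$. This proves (i).

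In (ii), the upper bound shows that $\alpha N=o(b^m)$. For each fixed $\varepsilon$, Theorem 1 therefore eventually applies with $n=N$, and we let $\varepsilon\downarrow0$. For the last assertion, let $b\downarrow1$. $\square$

Thus $\kappa(b)$ bounds the asymptotic factor by which any design can reduce the budget of uniform sampling. Table 1 lists some values. In the regime of Corollary 1(ii), even a target as small as $\delta=\exp(-1.09^m)$ leaves room for a saving of at most about 2%.

**Table 1:** Upper bound on the asymptotic saving when $\log(1/\delta)=o(b^m)$.

| $b$ | $1.05$ | $1.1$ | $\sqrt{3/2}$ | $\sqrt2$ | $2$ |
|---|---|---|---|---|---|
| $\kappa(b)$ | 1.001 | 1.021 | 1.202 | 1.645 | 3.601 |

## 4 CONSEQUENCES FOR RARE-EVENT ESTIMATION

We return to the box $[0,B]^m$, and call $\mathcal R$ *admissible* if $\mathcal R/B\in\mathcal K_\alpha$.

### 4.1 The Two-stage Procedure

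Under (4), Theorem 1 shows that every first-stage design has an admissible set for which the coefficient of $M$ in (3) is at least $(1-\varepsilon)e^{-(1+\varepsilon)\kappa(b)\rho}$. Below the threshold, the exponential decay of the back-up term in Huang, Lam, and Zhao (2018) is therefore optimal up to the constant in the exponent. Above the threshold, the term can be removed.

**Corollary 2** (Two stages without a back-up) Let $0<\alpha_0\le\alpha$, and use in the first stage the design of Theorem 2 for volume $\alpha_0$, scaled by $B$. For every admissible $\mathcal R$, the point $\hat a$ exists and
$$E[Z^2]\le\exp\Big(-\eta^2+(\alpha_0/\alpha)^{1/m}\max_{x\in\mathcal R}\big(\|x\|^2-\eta^2\big)\Big).$$

*Proof.* Let $t=(\alpha_0/\alpha)^{1/m}$. The set $(1-t)a^*+t\mathcal R\subset\mathcal R$ has volume at least $\alpha_0B^m$, so it contains a design point. Convexity of the squared norm gives $\|\hat a\|^2-\eta^2\le t\max_{x\in\mathcal R}(\|x\|^2-\eta^2)$. Now apply (2) and (3). $\square$

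### 4.2 Extension to Sequential Procedures

A *procedure with budget $n$* makes at most $n$ evaluations and returns an estimate $\hat p$. It may be randomized, may choose each point from the earlier answers, and need not be unbiased. The budget is a fixed cap, as in the two-stage scheme. This matters, because sampling until the first hit has expected cost at most $1/\alpha$.

**Theorem 3** (Lower bound for every estimator) Fix $b\in(1,2]$ and $\varepsilon\in(0,1)$. There are $c>0$ and $m_0$, depending only on $b$ and $\varepsilon$, such that the following holds under (4) for all $B\ge1$. For every procedure with budget $n$, there is an admissible $\mathcal R$ with
$$P\big(\hat p\notin[p/2,2p]\big)\ge(1-\varepsilon)e^{-(1+\varepsilon)\kappa(b)\rho}.$$

*Proof.* Fix the internal randomness of the procedure, and run it with every answer negative. This determines the evaluated points, which we write as $B\mathcal X$, and an output $\hat p_0$. Draw $(U,K)$ from Algorithm 1 and let $\mathcal R=BK$. If $\mathcal X\cap K=\emptyset$, the procedure returns $\hat p_0$ on $\mathcal R$.

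Suppose that $|K|\ge\alpha$. By Lemma 2(i), $|K|/\alpha\le W/v$ and $\big|\|x\|^2-\|U\|^2\big|\le2\|x-U\|_1\le2$ on $K$. Therefore
$$\left|\log p-\log\frac{\alpha B^m}{(2\pi)^{m/2}}+\frac{B^2}{2}\|U\|^2\right|\le B^2+\log(W/v).$$
Since $B\ge1$, the relation $\hat p_0\in[p/2,2p]$ confines $\|U\|^2$ to an interval that is determined by $\hat p_0$ and has length at most $4+4\log(2W/v)$. Let $E$ be the set of $u\in Q$ with $\|u\|^2$ in that interval, or the empty set if $\hat p_0\le0$.

The variable $\|U\|^2$ is a sum of $m$ independent copies of a bounded nondegenerate variable. By the central limit theorem, $|E|\to0$ uniformly in the position of the interval. After increasing $m_0$, we have $|E|\le c$.

On the event in Lemma 2(ii), the set $\mathcal R$ is admissible and $\hat p\notin[p/2,2p]$. Average over the internal randomness and apply Fubini's theorem. $\square$

For the converse we use the volume algorithm of Dyer, Frieze, and Kannan (1991). Suppose a convex body in $\mathbb R^d$ is given by membership evaluations and lies between known concentric balls of radii $r_1<r_2$. The algorithm estimates its volume to relative error $\xi$, with probability at least $3/4$, using a number of evaluations polynomial in $d$, $1/\xi$ and $\log(r_2/r_1)$.

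**Corollary 3** (Sharp cost of estimation) Suppose that $m\to\infty$, $m\alpha^{1/m}\to0$, $\delta\to0$, $\log(1/\delta)=e^{o(m)}$ and $1\le B\le\alpha^{-o(1)}$. Fix $\xi_0\in(0,1/2]$. The least budget that achieves $P(|\hat p/p-1|>\xi_0)\le\delta$ for every admissible set is
$$(1+o(1))\,\alpha^{-1}\log(1/\delta).$$

*Proof.* The lower bound follows from Theorem 3 on letting $b\downarrow1$ and $\varepsilon\downarrow0$. For the upper bound, fix $\xi\in(0,\xi_0]$.

We first find an interior ball. By (F5), $\mathcal R$ contains a ball of radius $\alpha B/(2m)$ about some point $z$. Let $t=\xi/(2m)$ and $r=t\alpha B/(2m)$. The set $\mathcal R_1=tz+(1-t)\mathcal R$ has volume at least $(1-\xi/2)|\mathcal R|\ge|\mathcal R|/(1+\xi)$. Each of its points is the center of a ball of radius $r$ inside $\mathcal R$.

Draw $\lceil(1+\xi)\alpha^{-1}\log(3/\delta)\rceil$ uniform points. Test the first $\lceil\log_2(3/\delta)\rceil$ hits, or all hits if there are fewer. The test of a hit $x$ evaluates the $2m$ points $x\pm re_j$ and is passed if all lie in $\mathcal R$. The probability that no draw lies in $\mathcal R_1$ is at most $\delta/3$. So is the probability that this many successive hits all avoid $\mathcal R_1$. With probability at least $1-2\delta/3$, some tested hit $x$ therefore passes. By convexity, $\mathcal R$ then contains the ball of radius $r/\sqrt m$ about $x$.

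We next express $p$ through a volume. Let $\psi(y)=\|y\|^2/2$ and $k=\lceil m^2B^4/\xi\rceil$, and consider the convex body
$$\mathcal L=\{(y,u)\in\mathcal R\times\mathbb R^k:\ \|u\|_\infty\le1-\psi(y)/k\}.$$
Testing membership in $\mathcal L$ takes one evaluation. On the box, $\psi/k\le1/2$ and $\psi^2/k\le\xi/4$, so $e^{-\psi-\xi/4}\le(1-\psi/k)^k\le e^{-\psi}$. Hence
$$e^{-\xi/4}p\le(2\pi)^{-m/2}2^{-k}|\mathcal L|\le p.$$
The body $\mathcal L$ lies between the balls about $(x,0)$ of radii $\min\{r/\sqrt m,1/2\}$ and $B\sqrt m+\sqrt k$. The median of $O(\log(3/\delta))$ runs of the volume algorithm, each with accuracy $\xi/2$, thus gives $p$ to relative error $\xi$ except with probability $\delta/3$.

The tests and the volume computations use $\mathrm{poly}(m,B,1/\xi,\log(1/\alpha))\log(3/\delta)$ evaluations. Under our assumptions both $m$ and $B$ are $\alpha^{-o(1)}$, so this is $o(\alpha^{-1}\log(1/\delta))$. Letting $\xi\downarrow0$ completes the proof. $\square$

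## 5 CONCLUSION

We have determined, up to the factors in (1), how much a better design can save in the first stage of learning-based IS for small convex sets in high dimension. Until the expected number of hits reaches order $2^m$, the worst-case miss probability decays only exponentially, and uniform sampling has the best exponent up to a constant. If $\log(1/\alpha)\le2^{m/2}$, the miss probability can be made zero once that number reaches order $m^32^m$.

Our lower bounds require large $m$, and we have not computed $c$ or $m_0$. They do not address the planar case in which the two-stage scheme was first analyzed. It also remains open to close the factor $m^3$ at the threshold, and to decide whether some design improves the exponent by a constant factor when $\rho=b^m$ with $1<b<2$.
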